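\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Def}{Definition}

\title{A Note on the Computational Complexity of Multicampaign Assignment: A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicampaign assignment asks which customers should receive which marketing campaigns, given that a customer's response depends on how many campaigns he or she receives. Kim and Yoon proved that the problem is NP-complete, even with unit campaign weights. We give a short proof directly from satisfiability. It takes the response suppression function to be $1/h$, so that each customer contributes the average of his or her preferences for the campaigns received. The proof shows that the problem is NP-complete even when all customers share this function, all weights are $1$, every campaign must be recommended exactly once, and all preferences are $0$, $1$, or $2$.\\
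{\bf Keywords}: Multicampaign assignment, response suppression, NP-completeness.
\end{abstract}

\section{Introduction}
A firm that runs several personalized campaigns at once cannot plan them separately. The same customers tend to look promising for many of them, and a customer who gets too many recommendations pays less attention to each. The {\em multicampaign assignment problem} (MCAP) models this effect by a {\em response suppression function}, which discounts a customer's preferences according to the number of recommendations received. The task is to maximize the total discounted preference while keeping the size of every campaign within given bounds.

The problem is due to Kim and Moon \cite{KM06}, and several exact and heuristic methods have been developed for it \cite{DC08,KM06,KYM08}. Kim and Yoon \cite{KY09} allowed each customer an individual suppression function and proved that the resulting problem is NP-complete. Their reduction from 3-SAT uses three slack customers for each clause, powers of ten as preferences, and all-or-nothing suppression functions tailored to the number of occurrences of each literal. Its correctness rests on three structural properties of an optimal assignment. We know of no other published proof for MCAP.

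In this paper, we prove their theorem with a smaller construction, using only the NP-completeness of satisfiability. The customers are just the literals, all of them have the suppression function $1/h$, and correctness comes down to the fact that an average equals an upper bound on its terms only if every term does. Because this function is common to all customers and decreasing for $h\ge1$, the proof also covers the original model of \cite{KM06}.

Two ingredients come from earlier work. The first is the idea of letting a heavy item occupy one of the two literals of a variable, so that only the other literal is free to serve clauses. Gadgets of this kind are standard in hardness proofs for load balancing and fair allocation; see, e.g., \cite{CCK09,EKS08}. The second is valuing a set of items by its average, as is done in base station allocation \cite{TV13} and fair division \cite{HTX23}. Our contribution is to combine them into a short proof for MCAP.

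Section~\ref{sec:pre} recalls the model and the known algorithms. Section~\ref{sec:def} describes the version with individual suppression functions and states the decision problem. Section~\ref{sec:npc} contains the proof, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Multicampaign Assignment}
There are $n$ customers, indexed by $i$, and $k$ campaigns, indexed by $j$. We follow the notation of \cite{KY09}.

\medskip\noindent
{\bf Input}: Positive integer campaign weights $\boldsymbol{w}=(w_j)$, a matrix $P=(p_{ij})$ of nonnegative integer preferences, and a response suppression function $r:\{0,1,\ldots,k\}\to[0,1]$ with $r(0)=0$.

\medskip\noindent
{\bf Constraints}: Positive integer vectors $\boldsymbol{b_*}=(b_j)$ and $\boldsymbol{b^*}=(b^j)$. Campaign $j$ must go to at least $b_j$ and at most $b^j$ customers.

\medskip\noindent
{\bf Output}: A binary $n\times k$ matrix $M=(m_{ij})$, where $m_{ij}=1$ means that customer $i$ receives campaign $j$. We call $M$ {\em feasible} if $b_j\le\sum_i m_{ij}\le b^j$ for all $j$.

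\medskip\noindent
{\bf Objective}: Maximize $\sum_i r(h_i)\sum_j w_jp_{ij}m_{ij}$ over feasible $M$, where $h_i=\sum_j m_{ij}$ counts the campaigns that customer $i$ receives.

\subsection{Known Algorithms}
Dynamic programming finds an optimal matrix in polynomial time for each fixed $k$, but its running time grows exponentially with $k$ \cite{KM06}. Larger instances have been treated by constructive and iterative heuristics \cite{KM06}, Lagrange multipliers \cite{KYM08}, and particle swarm optimization \cite{DC08}.

\section{Practical Version of Multicampaign Assignment}\label{sec:def}
\subsection{Individual Response Suppression Functions}
In the practical version of \cite{KY09}, customer $i$ has his or her own function $r_i:\{0,1,\ldots,k\}\to[0,1]$ with $r_i(0)=0$. Writing $\boldsymbol{r}=(r_1,\ldots,r_n)$, the fitness of $M$ is
\begin{equation}\label{eq:F}
F(M)=\sum_{i=1}^n r_i(h_i)\sum_{j=1}^k w_jp_{ij}m_{ij}.
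\end{equation}
The original model is the case $r_1=\cdots=r_n$.

\subsection{Formal Definition}
We assume that each $r_i$ is given as a table of rational numbers and that the threshold $t$ below is rational.

\begin{Def}
{\em MCAP} is the set of tuples $\langle\boldsymbol{w},P,\boldsymbol{r},\boldsymbol{b^*},\boldsymbol{b_*},t\rangle$ for which some feasible matrix $M$ has $F(M)\ge t$.
\end{Def}

\section{Computational Complexity of Multicampaign Assignment}\label{sec:npc}
As noted in \cite{KY09}, MCAP can be solved by sorting if the suppression functions are constant on positive arguments, or if the capacity bounds are dropped. We show that one fixed suppression function, together with unit capacities, already makes it hard. We use the Cook--Levin theorem \cite{Cook71,GJ79}: deciding whether a formula in conjunctive normal form (CNF) is satisfiable is NP-complete.

\begin{Thm}\label{thm:main}
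{\em MCAP} is NP-complete. It remains NP-complete when $w_j=b_j=b^j=1$, $p_{ij}\in\{0,1,2\}$, and $r_i(h)=1/h$ for all $i$, $j$, and $h\ge1$.
\end{Thm}

\noindent{\sc Proof}:
The problem is in NP, since for a given $M$ we can test feasibility and evaluate (\ref{eq:F}) in polynomial time.

Let $\phi$ be a CNF formula in the variables $x_1,\ldots,x_l$. Add to $\phi$ the clause $x_a\vee\neg x_a$ for each $a=1,\ldots,l$; this does not affect satisfiability. The customers are the $2l$ literals. There is one campaign for each clause, and one campaign $X_a$ for each variable $x_a$. The preference of literal $u$ for campaign $j$ is
$$
p_{uj}=\begin{cases}
2 & \text{if $j=X_a$ and $u\in\{x_a,\neg x_a\}$ for some $a$,}\\
1 & \text{if $j$ is a clause containing $u$,}\\
0 & \text{otherwise.}
\end{cases}
$$
Take the weights, bounds, and suppression functions as in the theorem, and let $t=3l$. This instance can be built in polynomial time. A feasible $M$ gives every campaign to exactly one literal, and by (\ref{eq:F}), $F(M)$ is the sum of the {\em scores} of the literals, where the score of $u$ is its average preference for the campaigns it receives ($0$ if it receives none).

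Suppose that $\phi$ has a satisfying assignment. Give each $X_a$ to whichever of $x_a,\neg x_a$ is false, and give each clause to one of its true literals. A false literal receives only its campaign $X_a$, so it scores $2$. A true literal receives only clauses containing it, among them its clause $x_a\vee\neg x_a$, so it scores $1$. Hence $F(M)=3l$.

Conversely, suppose that $M$ is feasible and $F(M)\ge3l$. For each $a$, choose one of $x_a,\neg x_a$ that does not receive $X_a$, and make it true and the other false. A true literal receives no campaign that it rates $2$, so it scores at most $1$. A false literal scores at most $2$. These bounds add up to $3l$, so all of them are attained. Thus false literals receive only campaigns that they rate $2$, and true literals only campaigns that they rate $1$. No literal rates a clause $2$, so every clause goes to a true literal that rates it $1$, that is, to a true literal that it contains. Hence $\phi$ is satisfied.\\
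Q.E.D.

\medskip
Figure~\ref{fig:ex} illustrates the construction. Every number in the instance has numerator and denominator bounded by a polynomial in the size of $\phi$, so MCAP is NP-complete in the strong sense.

\begin{figure}[ht]
$$
\begin{array}{r|cc|ccc|cc|c}
 & X_1 & X_2 & C_1 & C_2 & C_3 & T_1 & T_2 & \text{score}\\ \hline
x_1      & \boxed{2} & 0 & 1 & 0 & 0 & 1 & 0 & 2\\
\neg x_1 & 2 & 0 & 0 & \boxed{1} & \boxed{1} & \boxed{1} & 0 & 1\\
x_2      & 0 & 2 & \boxed{1} & 1 & 0 & 0 & \boxed{1} & 1\\
\neg x_2 & 0 & \boxed{2} & 0 & 0 & 1 & 0 & 1 & 2
\end{array}
$$
\caption{The matrix $P$ for the clauses $C_1=x_1\vee x_2$, $C_2=\neg x_1\vee x_2$, and $C_3=\neg x_1\vee\neg x_2$, with added clauses $T_a=x_a\vee\neg x_a$. The boxes mark a feasible $M$ with $F(M)=6=t$, obtained by making $x_1$ false and $x_2$ true.}\label{fig:ex}
\end{figure}

\section{Concluding Remarks}\label{sec:con}
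We have reproved the theorem of Kim and Yoon by a direct reduction from satisfiability. The reduction shows that the hardness of MCAP does not depend on large preferences, on differences between the customers' suppression functions, or on response rates that rise with further recommendations. It does use the lower capacity bounds and the particular function $1/h$, and we make no claim about other fixed decreasing functions.

If one is willing to start from exact cover by 3-sets \cite{GJ79} and to use a non-monotone function, the classical hardness argument for general graph factors \cite{Cor88,Lov72} also carries over to MCAP. Exact cover by 3-sets is the NP-complete problem of deciding whether a given family of triples from a set $U$ contains a partition of $U$. Take the triples as customers, the elements as campaigns, and the incidence matrix as $P$. Let all weights and bounds be $1$, and let $r(3)=1$ and $r(h)=0$ for $h\ne3$. Each campaign contributes at most $1$, so a feasible $M$ has $F(M)\ge|U|$ exactly when every triple receives either its own three elements or nothing. The triples used then partition $U$, and every such partition gives such an $M$. That route leaves the encoding of formulas to the hardness proof for exact cover, whereas the proof of Theorem~\ref{thm:main} needs no intermediate problem.

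\end{document}
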